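# A Lower Bound for Reusing a Sparse Sketch in the AAA Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AAA algorithm for rational approximation solves one null space problem per iteration. Park and Nakatsukasa accelerate it by reusing a single random sketch throughout. This paper shows that their strategy can fail for sparse sketches, because the greedy step of AAA can find the collisions in its own sketch. Consider the SparseStack sketch with $s$ rows and $\zeta\ge2$ nonzeros per column. For $n\ge10$ and $s\ge1000n^2\zeta^2$, we construct a fixed data set on which the residual at iteration $n$ is at least $\sqrt n/(50\zeta)$ times the optimum, with probability at least $0.9$. It follows that a constant-factor guarantee for $n$ iterations on all data sets requires $\zeta=\Omega(\min\{n^{1/2},s^{1/6}\})$. For fixed $\zeta\ge2$ and large $s$, reuse can also delay convergence from $O(\zeta^2)$ to $\Omega(\sqrt s/\zeta)$ iterations, on data for which fresh sketches of the same size succeed. The results are for exact arithmetic, and the data have widely separated scales.

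**Keywords:** AAA algorithm, adaptivity, lower bound, null space, sparse sketching

**MSC Classification:** 65F20, 65D15, 41A20, 68W20

## 1 Introduction

The AAA algorithm [14] builds a rational approximation from $m$ samples of a function. Each iteration selects a support point greedily and computes the trailing right singular vector of a tall Loewner matrix. Park and Nakatsukasa [17] compute this vector from a sketch. Consecutive Loewner matrices differ by one column and one row, so they draw the sketching matrix once and update the sketch. With a subsampled randomized Fourier transform (SRFT), the sketching for $n$ iterations costs $O(mn\log m)$ operations. In this work, we ask whether a sparse sketch can take the place of the SRFT.

A sketch with $\zeta$ nonzeros per column would bring this cost to $O(mn\zeta)$. For a fixed $n$-dimensional subspace, $\zeta=1$ suffices with $O(n^2)$ rows [15], and $\zeta=O(\log n)$ suffices with $O(n\log n)$ rows [8]. In experiments, sparse sketches with $\zeta=8$ behave much like Gaussian ones [10]. The updating formulas also carry over, since the columns are independent [17, Section 5.3].

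The difficulty is that the subspace is not fixed. The sketch determines the approximant, which determines the next support point and hence the next matrix to be sketched. The justification in [17, Section 6.2] is a union bound over exponentially small failure probabilities. For a sparse sketch, that argument asks for $\zeta$ of order $n\log m$ (Theorem 2.1). One might hope that this is an artifact of the proof. The data are fixed in advance, and the only feedback is the location of the largest error.

We show that this feedback is enough to break the sketch. On suitable data, the greedy step collects sample points whose sketch columns collide with one particular column. After about $\zeta^2$ iterations, the sketch no longer embeds the range of the Loewner matrix.

### 1.1 Existing work and contribution

The residual bound in [17, Theorem 2.3] concerns a matrix that is independent of the sketch. Epperly, Park and Nakatsukasa [9] later used the sketch as a preconditioner to obtain more accurate null vectors. We are not aware of an earlier lower bound for sketch reuse in AAA.

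Linear sketches are known to be vulnerable to an adversary who chooses inputs after seeing outputs. Hardt and Woodruff [11] proved this in general; see also [2] and the recent work of Cohen and Stemmer [7]. The closest results are the attacks on CountSketch in [5, 6]. In [6], the number of queries is quadratic in the number of repetitions, as in our construction. The idea of collecting keys that share buckets with a target key appears in the cover-set attacks of Markelon, Filić and Shrimpton [13]. Columns that share a row also underlie the sparsity lower bounds of Nelson and Nguyễn [16].

In those attacks, an adversary designs the queries and processes the answers. Here the queries must be Loewner columns of one fixed data set, and the only processing is that done by AAA. Our contribution is to show that the unmodified algorithm can carry out such an attack. We obtain the following results for the SparseStack sketch.

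1. For $\zeta\ge2$, a constant-factor residual guarantee for $n$ iterations on all data sets requires $\zeta=\Omega(\min\{n^{1/2},s^{1/6}\})$ (Corollary 5.1). Hence sparsity polylogarithmic in $n$ is insufficient at every sketch size $s\ge n$.
2. For fixed $\zeta\ge2$ and large $s$, there are $O(s\log s)$ samples on which reuse stalls for $\Omega(\sqrt s/\zeta)$ iterations with probability at least $0.9$. Exact AAA reaches the prescribed accuracy in $O(\zeta^2)$ iterations, and so, with high probability, does AAA with fresh sketches (Corollary 5.2).
3. For CountSketch ($\zeta=1$) with $s\ge25000$, the residual ratio can exceed any prescribed number at the fifth iteration, with probability at least $0.08$ (Theorem 5.2).

All statements assume exact arithmetic. They do not apply to Gaussian or SRFT sketches, and they contradict none of the theorems in [17].

### 1.2 Notation

We write $^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for a coordinate vector and $\mathrm i$ for the imaginary unit. The name of a sample point also serves as its index. In Sections 3 and 4, the symbols $O$, $o$, $\lesssim$ and $\asymp$ refer to $\lambda\to\infty$. Their constants may depend on every parameter chosen before $\lambda$.

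## 2 Problem statement and the algorithm

A data set consists of pairs $(z_i,f_i)\in\mathbb C^2$, $1\le i\le m$, with distinct $z_i$. For a set $J$ of support points, the Loewner matrix $L_J\in\mathbb C^{m\times|J|}$ has entries

$$
(L_J)_{ij}=\frac{f_i-f_j}{z_i-z_j},\qquad i\notin J,\ j\in J,
$$

and zero rows for $i\in J$. A weight vector $w$ defines

$$
d(z)=\sum_{j\in J}\frac{w_j}{z-z_j},\qquad r(z)=\frac1{d(z)}\sum_{j\in J}\frac{w_jf_j}{z-z_j}.
$$

The error at a point $i\notin J$ is therefore

$$
|f_i-r(z_i)|=\frac{|(L_Jw)_i|}{|d(z_i)|}.\tag{1}
$$

**Algorithm 1** (AAA with sketches $S_1,S_2,\dots$). Start with $J=\emptyset$ and with $r$ equal to the mean of the $f_i$. For $k=1,2,\dots$:

1. Add to $J$ an index $i\notin J$ that maximizes $|f_i-r(z_i)|$, breaking ties arbitrarily.
2. Let $w$ be a unit vector that minimizes $\|S_kL_Jw\|$, and update $r$.
3. Record $\mathrm{err}_k=\max_{i\notin J}|f_i-r(z_i)|$ and $\rho_k=\|L_Jw\|/\sigma_{\min}(L_J)$, with $0/0=1$.

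The algorithm is *exact* if $S_k=I$. It uses *fresh* sketches if the $S_k$ are independent, and a *reused* sketch if $S_k=S$ for all $k$. The last version is the method of [17, Section 6.2], whose updates and downdates maintain $SL_J$.

**Definition 2.1** (SparseStack [3, 12]). Let $s=\zeta\nu$ and divide the $s$ rows into $\zeta$ blocks of size $\nu$. Each column of $S\in\mathbb R^{s\times m}$ has one entry $\pm\zeta^{-1/2}$ in each block and zeros elsewhere. All positions and signs are independent and uniform. The case $\zeta=1$ is CountSketch [4].

**Problem 2.1.** How large must $\zeta$ be for a reused SparseStack sketch to give $\max_{k\le n}\rho_k=O(1)$, with high probability, on every data set?

For comparison, we first record what the standard arguments [1, 15] give.

**Theorem 2.1.** *For every data set and SparseStack sketches, the following hold.*

*(a) With fresh sketches, $\mathbb P(\rho_k>2)\le6k^2/s$.*

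*(b) With a reused sketch, $\mathbb P(\max_{k\le n}\rho_k>2)\le2(81m)^ne^{-\zeta/70}$.*

*Proof.* Let $Q$ be an orthonormal basis for the range of $L_J$. If $\|Q^*S^TSQ-I\|\le3/5$, then $\rho_k^2\le(8/5)/(2/5)=4$.

For (a), $S=S_k$ is independent of $Q$. The matrix $S^TS$ has unit diagonal, and its entries above the diagonal are uncorrelated with mean zero and variance $1/s$. Thus $\mathbb E\|Q^*S^TSQ-I\|_{\mathrm F}^2\le2k^2/s$, and Markov's inequality applies.

For (b), fix a real unit vector $x$. Then $\|Sx\|^2$ is the mean of $\zeta$ independent copies of a variable $X$. Given the positions, $X$ is a sum of squares of independent Rademacher sums whose variances add to one. Hence $\mathbb EX=1$, $\mathbb EX^2\le3$ and $\mathbb Ee^{tX}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Chernoff bounds give

$$
\mathbb P\big(|\|Sx\|^2-1|>0.3\big)\le2e^{-\zeta/70}.
$$

The real and imaginary parts of the columns of $L_J$ span a real space of dimension at most $2n$. Its unit sphere has a $1/4$-net of size at most $81^n$, and distortion $0.3$ on the net implies distortion $0.6$ on the space. Take a union bound over the nets for the at most $m^n$ support sets. ∎

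## 3 Construction of the data

### 3.1 The sample points

Fix $\zeta$ and $s$, together with integers $T\ge1$, $P\ge2$, $D_1,D_2\ge1$ and $n\ge n_0:=3T+2$. Fix also $\kappa\ge1$ and $0<\eta<1/4$, and put $\tau=1/(2\kappa)$. The remaining parameters will be chosen in the following order:

$$
\text{slopes }y_{hj}>0,\qquad\alpha\text{ small},\qquad\lambda\text{ large},\qquad\delta\text{ small},\qquad R\text{ large}.
$$

The points form clusters $t=0,1,\dots,T$. A point of cluster $t$ with *local coordinates* $(x,g)$ is

$$
(z,f)=(Rt+x,\ Rt+g).
$$

Put $\theta=\sqrt\alpha\,\lambda^{12}$. Cluster $0$ contains the following points.

| Point | Local coordinates $(x,g)$ |
|---|---|
| hub $o_1$ | $(0,0)$ |
| $a_1$ | $\delta(1,\lambda^4)$ |
| fillers of $o_1$, $1\le j\le D_1$ | $(j+1)\delta(1,y_{1j})$ |
| hub $o_2$ | $(\theta,(1+\eta)\theta)$ |
| $a_2$ | $o_2-\delta(1,\tau\lambda^4)$ |
| fillers of $o_2$, $1\le j\le D_2$ | $o_2-(j+1)\delta(1,y_{2j})$ |
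| pair $j$, $2\le j\le n+1$ | $(j\theta,\theta)$ and $(j\theta,\theta)-\delta(1,\lambda^7)$ |

Put $x_\ell=\mathrm i\,e^{\mathrm i\alpha\ell/P}$ for $1\le\ell\le P$. Each cluster $t\ge1$ contains its own copy of the following points.

| Point | Local coordinates $(x,g)$ |
|---|---|
| probe $b$ | $(0,\lambda^{11})$ |
| $b'$ | $(\lambda^{-3},0)$ |
| candidates $c_\ell$ | $(x_\ell,0)$ |
| companions $c'_\ell$ | $((1-\delta)x_\ell,\ \delta\lambda^7)$ |
| $p$ | $(x_p,-\alpha\lambda^{12})$, where $x_p=(1-\alpha)\mathrm i$ |
| $v$ | $(x_v,0)$, where $x_v=-\mathrm i/2$ |

All function values are real, and

$$
m=4+D_1+D_2+2n+T(2P+4).\tag{2}
$$

The points play the following roles. A Loewner entry is a slope between two samples, so a steep slope makes a column nearly a multiple of a coordinate vector. The column of $o_1$ is close to $\lambda^4e_{a_1}$, and it is the shortest column until $o_2$ is selected. The weight of a probe measures collisions between $Se_{a_1}$ and the sketch columns of its cluster. The phase of that weight steers the greedy step to a candidate $c_\ell$ whose companion collides with $a_1$.

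The column of $c_\ell$ is dominated by its entry in row $p$, so it does not disturb the other probes. Selecting $v$ later cancels that entry and exposes $e_{c'_\ell}$. Together, the exposed sketch columns nearly span $Se_{a_1}$. The sketch then prefers $o_1$ even after the better support point $o_2$ has been selected. The fillers only serve to prevent weights from vanishing.

### 3.2 States and admissible sketches

A cluster $t\ge1$ is at *stage* $0$, $1$, $2$ or $3$ if its support points are, respectively,

$$
\emptyset,\qquad\{b\},\qquad\{b,c_\ell\},\qquad\{b,c_\ell,v\}
$$

for some $\ell$.

**Definition 3.1.** A support set $J$ with $|J|\le n$ is a *state* if it has one of two forms.

- Its only point in cluster $0$ is $o_1$, and the other clusters are at stages that differ by at most one.
- All clusters $t\ge1$ are at stage $3$, and its points in cluster $0$ are $o_1$, $o_2$ and at most one point from each pair.

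The *pinned rows* of a state are $b'$ in clusters at stage at least $1$, $p$ in clusters at stage at least $2$, the companion of the selected candidate in clusters at stage $3$, and the remaining point of each used pair. There are as many pinned rows as support points other than hubs.

Let $C$ be the set of pinned companions. The *quiet rows* are $a_2$, all the points $b',p,v$, and the pinned points of pairs. For a sketch $S$, put

$$
\sigma=\operatorname{dist}\big(Se_{a_1},\ \operatorname{span}\{Se_i:i\in C\}\big).
$$

**Definition 3.2.** Let $J$ be a state, and let $S$ be either $I$ or a realization of the SparseStack sketch. We call $(S,J)$ *admissible* if the following hold.

- **(A1)** The columns of $S$ indexed by quiet rows are orthogonal to each other and to those indexed by $C\cup\{a_1\}$.
- **(A2)** The columns indexed by $C$ are linearly independent.
- **(A3)** Either $S=I$, or for each hub the columns indexed by its fillers span $\mathbb R^s$.
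- **(A4)** Either (i) $o_2\notin J$ or $\sigma<\tau$; or (ii) $|J|=n_0$ and $\sigma=1$.

The *leading hub* is $o_1$ in case (i) and $o_2$ in case (ii).

Every such $S$ has unit columns. There are finitely many admissible $(S,J)$, and admissibility does not depend on $y,\alpha,\lambda,\delta$ or $R$. We can therefore choose these parameters for all admissible $(S,J)$ at once.

### 3.3 The limiting Loewner matrix

Let $L$ be the limit of $L_J$ as $R\to\infty$ and then $\delta\to0$. Slopes between different clusters tend to $1$. With the rows in $J$ set to zero, the columns of $L$ are

$$
\begin{aligned}
o_1&:\quad\lambda^4e_{a_1}+u_1,\\
o_2&:\quad\tau\lambda^4e_{a_2}+u_2,\\
\text{pair point with partner }i&:\quad\lambda^7e_i+O(1),\\
b&:\quad-\lambda^{14}e_{b'}-\lambda^{11}q_t+O(\lambda^{12})e_p+O(\lambda^{11})e_v+\mathbf 1_t,\\
c_\ell&:\quad\mu e_p-\lambda^7\bar x_\ell e_{c'_\ell}+\mathbf 1_t,\\
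v&:\quad\mu'e_p+\mathbf 1_t.
\end{aligned}\tag{3}
$$

Here $\mathbf 1_t$ is the indicator of the rows outside cluster $t$, and

$$
q_t=\sum_{\ell=1}^P\bar x_\ell(e_{c_\ell}+e_{c'_\ell}),\qquad
\mu=\frac{-\alpha\lambda^{12}}{x_p-x_\ell},\qquad
\mu'=\frac{-\alpha\lambda^{12}}{x_p-x_v}.
$$

Since $\alpha\le|x_p-x_\ell|\le2\alpha$, we have $\lambda^{12}/2\le|\mu|\le\lambda^{12}$.

The vector $u_h$ equals $y_{hj}$ on the fillers of $o_h$, zero on $a_h$, and $1$ outside cluster $0$. It equals $1+\eta$ on the other hub and on the points attached to that hub. On pair $j$, the entries of $u_1$ are $1/j$ and those of $u_2$ are $-\eta/(j-1)$. In particular, $u_1$ and $u_2$ are real and independent of $\alpha$ and $\lambda$.

Put $\Gamma=S^TS$, and let $E$ have columns $e_i$ for the pinned rows $i$. By (A1) and (A2), $E^T\Gamma E$ is the direct sum of an invertible block on $C$ and an identity matrix. Define

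$$
X_0=-(E^T\Gamma E)^{-1}E^T\Gamma,\qquad
\phi_h=X_0e_{a_h},\qquad
\xi_h=e_{a_h}+E\phi_h.
$$

Then $E^T\Gamma\xi_h=0$, the vector $\phi_1$ is supported on $C$, $\phi_2=0$, and $\|S\xi_1\|=\sigma$. If $o_h$ is the leading hub, set

$$
\gamma^0=X_0u_h,\qquad\chi=\tau\xi_2^T\Gamma u_1+\xi_1^T\Gamma u_2.
$$

**Lemma 3.1.** *There are positive slopes $y_{hj}$ and a number $0<c_0<1$ such that, for every admissible $(S,J)$, all entries of $\gamma^0$ have modulus in $[c_0,1/c_0]$, and $\chi\ne0$.*

*Proof.* If $S=I$, every entry of $\gamma^0$ is $-1$ and $\chi=(1+\tau)(1+\eta)$.

Otherwise, each of these quantities is an affine function of $y$. Its linear part is nonzero by (A3), because $Se_{a_2}$ and all rows of the pseudoinverse of $SE$ are nonzero. Choose $y$ outside the resulting finitely many hyperplanes. ∎

We fix these slopes and choose $\alpha$ by

$$
\sqrt\alpha=\eta c_0/6.\tag{4}
$$

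## 4 Analysis of one iteration

### 4.1 The trailing singular vector

Write $w=(w_{\rm hub},w_{\rm rest})$, and let $c=c_\ell$ and $c'=c'_\ell$ denote the selected candidate in a cluster and its companion. We replace $w_{\rm rest}$ by coordinates $\gamma=\Phi w_{\rm rest}$ indexed by the pinned rows:

$$
\gamma_{b'}=-\lambda^{14}w_b,\qquad
\gamma_p=\mu w_c+\mu'w_v,\qquad
\gamma_{c'}=-\lambda^7\bar x_\ell w_c.\tag{5}
$$

At stage $2$, the term $\mu'w_v$ and the coordinate $\gamma_{c'}$ are absent. For a used pair, the coordinate is $\lambda^7$ times the weight. The matrix $\Phi$ is invertible, with $\Phi^{-1}=O(\lambda^{-7})$.

Let $F$ consist of the hub columns. By (3),

$$
Lw=Fw_{\rm hub}+U\gamma,\qquad U=E+\Delta.
$$

The column of $\Delta$ for $b'$ in cluster $t$ is

$$
\lambda^{-3}q_t+O(\lambda^{-2})e_p+O(\lambda^{-3})e_v+O(\lambda^{-14}),\tag{6}
$$

and all other columns of $\Delta$ are $O(\lambda^{-5})$. The number measured by the probe of cluster $t$ is

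$$
\omega_t=\sum_{\ell=1}^Px_\ell\big(\Gamma_{c_\ell a_1}+\Gamma_{c'_\ell a_1}\big).\tag{7}
$$

**Lemma 4.1.** *Let $(S,J)$ be admissible and let $\lambda$ be large. The smallest singular value of $SL$ is simple, and its right singular vector $w$ can be scaled so that the leading hub has weight $1$. All other weights are then nonzero and $O(\lambda^{-3})$. Moreover,*

$$
\gamma_p=\gamma_p^0+o(1),\qquad
1\lesssim|\gamma_{b'}|\lesssim\lambda,\qquad
1\lesssim|\gamma_{c'}|\lesssim\lambda^4.\tag{8}
$$

*If cluster $t$ is at stage $1$, then*

$$
\lambda^{14}w_b=\lambda\omega_t-\gamma^0_{b'}+o(1).\tag{9}
$$

*Proof.* We first solve the least-squares problem for each hub column. Put $X=-(U^*\Gamma U)^{-1}U^*\Gamma$, so that $X=X_0+O(\lambda^{-2})$.

Let $\omega^{(h)}$ have entry $q_t^*\Gamma\xi_h$ in the pinned row $b'$ of cluster $t$, and zeros elsewhere. By (A1), the terms of (6) involving $e_p$ and $e_v$ do not contribute to $\Delta^*\Gamma\xi_h$. Hence

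$$
U^*\Gamma\xi_h=\Delta^*\Gamma\xi_h=\lambda^{-3}\omega^{(h)}+O(\lambda^{-5}).
$$

Since $e_{a_h}=\xi_h+\Delta\phi_h-U\phi_h$ and $\Delta\phi_h=O(\lambda^{-5})$, we obtain

$$
\begin{aligned}
Xe_{a_h}&=\phi_h-\lambda^{-3}\omega^{(h)}+O(\lambda^{-5}),\\
(I+UX)e_{a_h}&=\xi_h-\lambda^{-3}E\omega^{(h)}+O(\lambda^{-5}).
\end{aligned}\tag{10}
$$

Let $N=F^*\Gamma(I+UX)F$, the Gram matrix of the sketched least-squares residuals. By (10) and (A1), $e_{a_2}^T\Gamma(I+UX)e_{a_1}=O(\lambda^{-5})$. When both hubs are present, this gives

$$
N_{11}=\lambda^8(\sigma^2+o(1)),\qquad
N_{22}=\lambda^8(\tau^2+o(1)),\qquad
N_{21}=\lambda^4(\chi+o(1)).\tag{11}
$$

Now let $\Lambda$ be the smallest eigenvalue of $L^*\Gamma L$, and let $w$ be any corresponding eigenvector. Testing with a unit hub weight and its least-squares coefficients shows that $\Lambda\le\min_hN_{hh}=O(\lambda^8)$. The eigenvalue equations for $w_{\rm rest}$ read

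$$
U^*\Gamma(Fw_{\rm hub}+U\gamma)=\Lambda\Phi^{-*}\Phi^{-1}\gamma=O(\lambda^{-6})\gamma.
$$

Therefore $w_{\rm hub}\ne0$ and

$$
\gamma=\big(XF+O(\lambda^{-2})\big)w_{\rm hub}.\tag{12}
$$

The equations for the hubs become $(N+O(\lambda^2))w_{\rm hub}=\Lambda w_{\rm hub}$.

Suppose that both hubs are present, and let $o_{h'}$ be the one that is not leading. By (A4) and (11), $N_{h'h'}-\Lambda\asymp\lambda^8$. Since $\chi\ne0$, row $h'$ of the hub equations shows that the weight of $o_{h'}$ has modulus $\asymp\lambda^{-4}$ times that of the leading hub.

In all cases, the leading weight is nonzero for every eigenvector belonging to $\Lambda$. Thus $\Lambda$ is simple, and we may scale that weight to $1$.

We have $\phi_{h'}=0$ in both cases of (A4), so the other hub, if present, contributes $O(\lambda^{-3})$ to (12). Together with (10), this gives

$$
\gamma=\begin{cases}
\lambda^4\phi_1-\lambda\omega^{(1)}+\gamma^0+o(1)&\text{in case (i)},\\
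-\tau\lambda\omega^{(2)}+\gamma^0+o(1)&\text{in case (ii)}.
\end{cases}
$$

The vectors on the right do not depend on $\lambda$. Their supports and Lemma 3.1 give (8), and show that the coordinates for used pairs are $\asymp1$. Inverting (5) shows that the remaining weights are nonzero and $O(\lambda^{-3})$. For $w_v$, note that $|\mu w_c|\gtrsim\lambda^5$ at stage $3$, while $\gamma_p=O(1)$.

Finally, if a cluster is at stage $1$, then $C=\emptyset$ and $\xi_1=e_{a_1}$. This gives (9). ∎

### 4.2 The next support point

Define the set of possible choices in cluster $t$ by

$$
\mathcal M_t(S)=\begin{cases}
\operatorname*{argmin}_{1\le\ell\le P}\operatorname{Re}(x_\ell\bar\omega_t),&\omega_t\ne0,\\
\{1,P\},&\omega_t=0.
\end{cases}
$$

The $x_\ell$ lie on a circle, so $|\mathcal M_t(S)|\le2$.

**Theorem 4.1.** *The parameters $\lambda,\delta,R$ can be chosen so that, for every admissible $(S,J)$, the approximant computed from $SL_J$ has the following properties.*

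*(a) If some cluster is below stage $3$, the next support point advances a cluster of the lowest stage by one stage. If that point is a candidate $c_\ell$ of cluster $t$, then $\ell\in\mathcal M_t(S)$.*

*(b) Suppose all clusters are at stage $3$ and case (i) holds. The next support point is $o_2$ if $o_2\notin J$, and belongs to an unused pair otherwise.*

*(c) In case (i), the maximum error is at least $\theta/2$. If also $o_2\in J$, the residual ratio exceeds $\kappa$.*

*(d) In case (ii), the maximum error is at most $2\eta\theta$.*

*Proof.* For fixed large $\lambda$, the singular value in Lemma 4.1 is simple. The weights therefore converge to those of the lemma as $R\to\infty$ and then $\delta\to0$.

As $R\to\infty$, the denominator in (1) reduces to the sum over support points in the same cluster. A point at distance $O(\delta)$ from a support point has error tending to zero with $\delta$, because that support point has nonzero weight. Any other point whose coordinates involve $\delta$ has the same limiting error as the point to which it is attached. We compute the remaining limiting errors. For $t\ge1$, let $\beta=1+O(\lambda^{-3})$ be the total weight outside cluster $t$.

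*Cluster 0.* In case (i), the numerator in (1) at an unused pair $j$ is $1/j+o(1)$, and the denominator is $(1+o(1))/(j\theta)$. The error is therefore $(1+o(1))\theta$. Likewise, the error at $o_2$ is $(1+\eta+o(1))\theta$ if $o_2\notin J$. In case (ii), the error at every pair is $(\eta+o(1))\theta$.

*Stage 1.* Put $\psi=\beta/w_b$, so that $|\psi|\gtrsim\lambda^{13}$ by (8). The error at $(x,g)$ is

$$
|\psi x+g-\lambda^{11}|.\tag{13}
$$

This is $(|x|+o(1))|\psi|$, so every candidate has larger error than $p$, $v$ and $b'$. The squared error at $c_\ell$ is

$$
|\psi|^2+\lambda^{22}-2\lambda^{11}\operatorname{Re}(\psi x_\ell).
$$

If $\omega_t\ne0$, then (9) gives $\psi/|\psi|\to\bar\omega_t/|\omega_t|$. If $\omega_t=0$, then $\psi/|\psi|\to\pm1$, and $\operatorname{Re}x_\ell$ is strictly monotone in $\ell$. In either case, every maximizing candidate has its index in $\mathcal M_t(S)$ when $\lambda$ is large.

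*Stage 2.* Here $w_c=\gamma_p/\mu$ and $w_b=O(\lambda^{-13})=o(|w_c|)$. At $v$ and at the unselected candidates, the numerator in (1) is $1+o(1)$. The error there is

$$
(1+o(1))\,|x-x_\ell|\,|\mu|/|\gamma_p|.
$$

At $v$, this is $O(\lambda^{12})$ and at least $(c_0/2-o(1))\lambda^{12}$, which exceeds $3\theta$ by (4). At a candidate, it is at most $(1+o(1))\alpha\lambda^{12}/c_0$.

At $b'$, the numerator is $|\beta+\gamma_{b'}|$ and the denominator is $\lambda^{-11}|\gamma_{b'}|+O(\lambda^{-12})$. The error is $O(\lambda^{11})$.

At $p$, the numerator is $|1+\gamma_p|+o(1)$ and the denominator is $(|\gamma_p|+o(1))/(\alpha\lambda^{12})$. The error is at most $(2/c_0+o(1))\alpha\lambda^{12}$. By (4), every error in the cluster except that at $v$ is below $\eta\theta$.

*Stage 3.* The estimate at $p$ is unchanged. By (5) and (8), we have $w_v=-(1+o(1))(\mu/\mu')w_c$ and $|w_c|\gtrsim\lambda^{-7}$. At $b'$ and at the unselected candidates, it follows that

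$$
\frac{w_c}{x-x_\ell}+\frac{w_v}{x-x_v}
=w_c\left(\frac{(x-x_p)(x_v-x_\ell)}{(x-x_\ell)(x-x_v)(x_p-x_\ell)}+o(1)\right).
$$

This has modulus $\gtrsim\lambda^{-7}$, whereas the probe contributes $O(\lambda^{-10})$ to the denominator. The numerator is $O(\lambda)$, so these errors are $O(\lambda^8)$. Every error in the cluster is below $\eta\theta$.

If no cluster is at stage $0$, these estimates give the order asserted in (a) and (b), apart from two kinds of ties at $\delta=0$. We resolve them with $R=\infty$ and small $\delta>0$.

First, (13) remains valid for $\delta>0$. The error at $c'_\ell$ is thus the error at $c_\ell$ multiplied by

$$
\left|1-\delta\,\frac{\psi x_\ell-\lambda^7}{\psi x_\ell-\lambda^{11}}\right|.
$$

The fraction is $1+o(1)$, so this factor is less than one.

Second, suppose $o_2\notin J$. The error at a point $(x,g)$ of cluster $0$ is $|g+\beta_0x|$, where $\beta_0=O(\lambda^{-3})$ is the total weight outside that cluster. At $o_2$, the quantity $g+\beta_0x$ equals $\theta(1+\eta+\beta_0)$. Passing to an attached point subtracts a small positive multiple of $y_{2j}+\beta_0$ or of $\tau\lambda^4+\beta_0$. This decreases the modulus.

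We now fix $\lambda$ large and $\delta$ small enough for all these comparisons. They are strict, so they persist for large finite $R$.

*Stage 0.* If cluster $t$ is at stage $0$, then $J$ consists of $o_1$ and some probes. Near $z=t$, the functions $\tilde r_R(z)=r(Rz)/R$ converge uniformly to an analytic function $\tilde r$. By Lemma 4.1, $\tilde r(t)$ and $\tilde r'(t)$ are $O(\lambda^{-3})$. Up to a term that vanishes as $R\to\infty$, the error at $(x,g)$ is

$$
R\,|t-\tilde r_R(t)|+\operatorname{Re}\!\left(\frac{|t-\tilde r(t)|}{t-\tilde r(t)}\big(g-\tilde r'(t)x\big)\right).
$$

The first term tends to infinity, while the errors in clusters with a support point remain bounded. The second term is $(1+o(1))\lambda^{11}$ at $b$, and at most $\delta\lambda^7+o(1)$ at the other points. Hence a new probe is selected. This completes (a) and (b).

Every state has an unused pair, so the estimates above also prove (d) and the first part of (c). For the second part, (3) and Lemma 4.1 give

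$$
\frac{\|Lw\|}{\|w\|}\ge\frac{|(Lw)_{a_1}|}{\|w\|}=(1+o(1))\lambda^4,\qquad
\sigma_{\min}(L)\le\tau\lambda^4+O(1).
$$

The ratio is at least $2\kappa-o(1)$. By continuity, it exceeds $\kappa$ for small $\delta$ and large $R$. ∎

## 5 Lower bounds for sketch reuse

### 5.1 Several nonzeros per column

**Theorem 5.1.** *Let $\zeta\ge2$, $T\ge1$, $n\ge n_0=3T+2$, $\kappa\ge1$ and $0<\varepsilon<1$. Let $s\ge10n^2\zeta^2$ be a multiple of $\zeta$, and let*

$$
m\ge9s\log s+Ts/\zeta^2.
$$

*There is a data set with $m$ points on which Algorithm 1, with $s\times m$ SparseStack sketches, behaves as follows.*

*(a) The exact algorithm has $\mathrm{err}_{n_0}\le\varepsilon$.*

*(b) With fresh sketches, $\mathrm{err}_{n_0}\le\varepsilon$ with probability at least $1-n_0^3\zeta^2/s$.*

*(c) With a reused sketch,*

$$
\mathrm{err}_k\ge1\quad(1\le k\le n)\qquad\text{and}\qquad\rho_k>\kappa\quad(n_0\le k\le n)
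$$

*with probability at least $1-45\kappa^2\zeta^2/T-10n^2\zeta^2/s$.*

*Proof.* Use the construction with $\eta=\varepsilon/4$ and $P=\lfloor\nu/(2\zeta)\rfloor$, where $\nu=s/\zeta\ge250\zeta$. By (2), we can choose $D_1,D_2\ge4s\log s$ so that there are exactly $m$ points. Multiply all function values by $2/\theta$. This leaves the support points and residual ratios unchanged, and the error bounds in Theorem 4.1 become $1$ and $\varepsilon$.

The function values are real, with a unique minimum at $o_1$ and a unique maximum at the probe of cluster $T$. The first support point is one of these two. If it is the probe, then $r$ is the constant $\max_if_i$, so $\mathrm{err}_1\ge1$ and the second support point is $o_1$. In either case the algorithm enters a state.

As long as $(S_k,J)$ is admissible, Theorem 4.1 describes the run. It selects all the probes, then one candidate in each cluster, then all the points $v$. It selects $o_2$ at iteration $n_0$.

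For $S=I$, conditions (A1)–(A3) hold and $\sigma=1$. The run reaches case (ii), which proves (a).

Next we bound the probability that a random sketch violates (A3). Expose the filler columns of one hub in turn. Suppose that the orthogonal complement $V$ of their current span has dimension $j$. At least $j$ coordinate vectors have a nonzero projection onto $V$, and the next column uses one of these coordinates with probability at least $j/s$. Given its other entries, at most one sign in that coordinate makes the column orthogonal to $V$. Each column therefore multiplies $\mathbb E\dim V$ by at most $1-1/(2s)$, and

$$
\mathbb P(\text{(A3) fails})\le se^{-D_1/(2s)}+se^{-D_2/(2s)}\le2/s.\tag{14}
$$

For (b), the current state is independent of the fresh sketch. Up to iteration $n_0$, the quiet rows together with $C\cup\{a_1\}$ number at most $4T+2$. Two given sketch columns share a row with probability at most $\zeta/\nu=\zeta^2/s$. Except with probability

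$$
\binom{4T+2}{2}\frac{\zeta^2}{s}+\frac2s\le\frac{n_0^2\zeta^2}{s},
$$

these columns have disjoint supports and (A3) holds. Then (A1) and (A2) hold as well, and $\sigma=1$. A union bound over the $n_0$ iterations proves (b).

For (c), condition on $Se_{a_1}$. Call a nonzero entry of another column a *hit* if it lies in the support of $Se_{a_1}$. Call cluster $t$ *good* if its $2P$ candidate and companion columns contain exactly one hit, this hit is in a companion column, and its sign is opposite to that of $Se_{a_1}$ in the same row. The clusters are good independently, each with probability

$$
\pi_0=\frac{P\zeta}{2\nu}\left(1-\frac1\nu\right)^{2P\zeta-1}\ge\frac{0.248}{e}>0.09.\tag{15}
$$

If the hit belongs to $c'_\ell$, then $\omega_t=-x_\ell/\zeta$ and $\mathcal M_t(S)=\{\ell\}$. We call $c'_\ell$ a good companion.

Let $Z_t=\pi_0^{-1}Se_{c'_\ell}$ for a good cluster, and $Z_t=0$ otherwise. In a good cluster, the block containing the hit is uniform, and the other signs of the companion are unbiased. Thus

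$$
\mathbb EZ_t=-Se_{a_1}/\zeta,\qquad\mathbb E\|Z_t\|^2=1/\pi_0.
$$

By independence,

$$
\mathbb E\Big\|Se_{a_1}+\frac\zeta T\sum_{t=1}^TZ_t\Big\|^2\le\frac{\zeta^2}{\pi_0T}.
$$

By Markov's inequality, $Se_{a_1}$ is at distance less than $\tau$ from the span of the good companion columns, except with probability at most $4\kappa^2\zeta^2/(\pi_0T)\le45\kappa^2\zeta^2/T$.

It remains to check (A1) and (A2) for every state that the run can reach. At most $3n$ rows can ever be quiet. Call a column *relevant* if it is indexed by such a row, or by a companion $c'_\ell$ of a cluster $t$ with $\ell\in\mathcal M_t(S)$. There are at most $4n$ relevant columns. We exclude three events.

1. Some companion column contains two hits. This has probability at most $TP\binom\zeta2\nu^{-2}\le T\zeta/(4\nu)$.
2. A column indexed by a possibly quiet row contains a hit. This has probability at most $3n\zeta/\nu$.
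3. Two relevant columns share a row outside the support of $Se_{a_1}$.

For the third event, condition on the locations and signs of all hits. These determine every $\omega_t$, and hence the set of relevant columns. The remaining entries have independent positions, each uniform among $\nu-1$ rows. The probability is therefore at most $8n^2\zeta/(\nu-1)$.

These three probabilities and (14) add to less than $10n^2\zeta^2/s$. Outside the excluded events, (A1) holds whenever all pinned companions are relevant. Since $\zeta\ge2$, each relevant companion column has a nonzero entry in a row used by no other relevant column. This gives (A2).

By induction and Theorem 4.1(a), only relevant companions become pinned, and all good companions are pinned before $o_2$ is selected. From then on $\sigma<\tau$. The run therefore remains admissible and in case (i) through iteration $n$. Theorem 4.1(c) completes the proof. ∎

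We now return to Problem 2.1.

**Corollary 5.1.** *Let $\zeta\ge2$ divide $s$, and suppose that*

$$
k=\min\Big\{n,\ \Big\lfloor\frac{\sqrt{s/1000}}{\zeta}\Big\rfloor\Big\}\ge10.
$$

*For every $m\ge9s\log s+ks/\zeta^2$, there is a data set on which a reused SparseStack sketch gives*

$$
\mathbb P\Big(\rho_k\ge\frac{\sqrt k}{50\zeta}\Big)\ge0.9.
$$

*Consequently, let $K\ge1$ be fixed and let $\zeta\ge2$, $s$ and $n$ be arbitrary. If reuse gives $\max_{j\le n}\rho_j\le K$ with probability at least $1/2$ on every data set, then*

$$
\zeta\ge c_K\min\{n^{1/2},s^{1/6}\},
$$

*where $c_K>0$ depends only on $K$.*

*Proof.* Put $\kappa=\sqrt k/(50\zeta)$. There is nothing to prove if $\kappa<1$. Otherwise apply Theorem 5.1 with $k$ in place of $n$ and $T=\lfloor(k-2)/3\rfloor\ge k/5$. The two failure probabilities in (c) are at most $0.09$ and $0.01$.

For the second claim, the assumed guarantee forces $k\le2500K^2\zeta^2$, an inequality that also holds when $k<10$. Hence $n=O(K^2\zeta^2)$ or $\sqrt s=O(K^2\zeta^3)$. ∎

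The next corollary shows that the loss also affects the approximation error.

**Corollary 5.2.** *Fix $\zeta\ge2$ and $0<\varepsilon<1$. For every sufficiently large multiple $s$ of $\zeta$, there is a data set with $O(s\log s)$ points for which the following hold. Exact AAA reaches error $\varepsilon$ within $24000\zeta^2+2$ iterations. With probability at least $0.99$, so does AAA with fresh SparseStack sketches. With probability at least $0.9$, AAA with a reused SparseStack sketch has error at least $1$ in each of its first $\lfloor\sqrt{s/1000}/\zeta\rfloor$ iterations.*

*Proof.* Take $\kappa=4$, $T=8000\zeta^2$ and $n=\lfloor\sqrt{s/1000}/\zeta\rfloor$ in Theorem 5.1. ∎

### 5.2 CountSketch

For $\zeta=1$, a single collision makes two sketch columns parallel, so one probe is enough.

**Theorem 5.2.** *Let $\zeta=1$, $n\ge5$, $s\ge1000n^2$ and $m\ge9s\log s+s$. For every $\kappa\ge1$ and $0<\varepsilon<1$, there is a data set with $m$ points for which the following hold. Exact AAA has $\mathrm{err}_5\le\varepsilon$. With probability at least $1-125/s$, so does AAA with fresh sketches. With probability at least $0.08$, a reused sketch gives $\mathrm{err}_k\ge1$ for $1\le k\le n$ and $\rho_k>\kappa$ for $5\le k\le n$.*

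*Proof.* Repeat the proof of Theorem 5.1 with $T=1$. Parts (a) and (b) did not use $\zeta\ge2$.

By (15), the cluster is good with probability at least $0.09$. On this event, the only companion that can become pinned satisfies $Se_{c'}=-Se_{a_1}$. Thus (A2) holds, and $\sigma=0$ once it is pinned. The second and third excluded events and (14) cover (A1) and (A3). Their total probability is at most $10n^2/s\le0.01$. ∎

**Remark 5.1.**

1. In Corollary 5.2 and Theorem 5.2, the sketch may have as many as $\Theta(m/\log m)$ rows. Taking more rows therefore does not repair a reused sketch of fixed sparsity.
2. For $s\ge n^3$ and $m\ge9s\log s+ns$, the sparsity required in Problem 2.1 lies between $\Omega(\sqrt n)$ and $O(n\log m)$. We do not know the exact order.
3. We have not estimated $\lambda$, $1/\delta$ or $R$. The errors $1$ and $\varepsilon$ are very small compared with $\max_i|f_i|$. The examples rule out a general guarantee, but they do not show that failure occurs on typical data or in double precision.

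## References

1. Achlioptas, D.: Database-friendly random projections: Johnson–Lindenstrauss with binary coins. J. Comput. Syst. Sci. **66**, 671–687 (2003)
2. Ben-Eliezer, O., Jayaram, R., Woodruff, D.P., Yogev, E.: A framework for adversarially robust streaming algorithms. J. ACM **69**(2) (2022)
3. Camaño, C., Epperly, E.N., Meyer, R.A., Tropp, J.A.: Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189 (2025)
4. Clarkson, K.L., Woodruff, D.P.: Low rank approximation and regression in input sparsity time. In: Proc. STOC (2013)
5. Cohen, E., Lyu, X., Nelson, J., Sarlós, T., Shechner, M., Stemmer, U.: On the robustness of CountSketch to adaptive inputs. In: Proc. ICML (2022)
6. Cohen, E., Nelson, J., Sarlós, T., Stemmer, U.: Tricking the hashing trick: a tight lower bound on the robustness of CountSketch to adaptive inputs. In: Proc. AAAI (2023)
7. Cohen, E., Stemmer, U.: No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008 (2026)
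8. Cohen, M.B.: Nearly tight oblivious subspace embeddings by trace inequalities. In: Proc. SODA (2016)
9. Epperly, E.N., Park, T., Nakatsukasa, Y.: Fast, high-accuracy, randomized nullspace computations for tall matrices. arXiv:2602.16797 (2026)
10. Epperly, E.N., Webber, R.J.: Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096 (2026)
11. Hardt, M., Woodruff, D.P.: How robust are linear sketches to adaptive inputs? In: Proc. STOC (2013)
12. Kane, D.M., Nelson, J.: Sparser Johnson–Lindenstrauss transforms. J. ACM **61**(1) (2014)
13. Markelon, S.A., Filić, M., Shrimpton, T.: Compact frequency estimators in adversarial environments. In: Proc. CCS (2023)
14. Nakatsukasa, Y., Sète, O., Trefethen, L.N.: The AAA algorithm for rational approximation. SIAM J. Sci. Comput. **40**, A1494–A1522 (2018)
15. Nelson, J., Nguyễn, H.L.: OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. In: Proc. FOCS (2013)
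16. Nelson, J., Nguyễn, H.L.: Sparsity lower bounds for dimensionality reducing maps. In: Proc. STOC (2013)
17. Park, T., Nakatsukasa, Y.: A fast randomized algorithm for computing an approximate null space. BIT Numer. Math. **63** (2023). arXiv:2206.00975
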